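# Eigenvalue certificates for transport subspaces are accurate to half a direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Betz, Daßer and Roesel bracket the optimal first-order price of restricting Wasserstein transport to $m$ added directions within a factor $2/(1+\rho)$, where $\rho$ measures how well a base space represents the gradients. We determine how far such eigenvalue certificates can be improved when the error is counted in directions. If $L(b)$ is the best reweighted eigenvalue-tail bound at a real budget $b$, the optimal price lies between $L(m)$ and $L(m-\frac12)$, for any number of candidates and in any dimension. Convex quadratic examples show that $\frac12$ cannot be lowered. For each fixed $\rho<1$, we determine the best constant within a factor $5/4$. The smallest budget meeting a price tolerance is thus known up to one direction, whereas the spectral rule can waste a constant fraction of all directions. Every local minimizer with $m+1$ directions is at least as good as the global minimizer with $m$, and a refinement reaches this guarantee to inverse-polynomial relative accuracy in polynomially many steps. Without the extra direction, that accuracy is NP-hard for every fixed rational $\rho<1$.

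*Keywords:* Distributionally robust optimization, Wasserstein distance, subspace approximation, integrality gap, local search

## 1. Introduction

For a finitely supported nominal law $Q_0$, let $g_1,\dots,g_N\in L^2(Q_0)$ be the loss gradients of $N$ candidate decisions with weights $\omega_i>0$. Given a base space $S\subseteq L^2(Q_0)$ and a budget $m$, consider

$$\delta_m^*=\min_{W\subseteq S^\perp,\ \dim W\le m}\delta(S\oplus W),\qquad \delta(V)=\sum_i\omega_i\big(\|g_i\|-\|P_Vg_i\|\big).\tag{1}$$

This is the design problem of Betz, Daßer and Roesel [1]. If the loss gradients are globally $M_i$-Lipschitz and $\overline M=\sum_i\omega_iM_i$, the aggregate robust value $\Delta_\varepsilon(V)$ lost by confining transport to $V$ at radius $\varepsilon$ satisfies [1, Proposition 4]

$$|\Delta_\varepsilon(V)-\varepsilon\delta(V)|\le\overline M\varepsilon^2.\tag{2}$$

Put $\sigma_i=\|g_i\|$, $\beta_i=\|P_Sg_i\|$ and $h_i=g_i-P_Sg_i$. Candidates with $h_i=0$ have zero price and are discarded. Let $\rho=\min_i\beta_i/\sigma_i<1$ and $\alpha=2/(1+\rho)$. The spectral space $V_m$ adds to $S$ the $m$ leading eigenvectors of $C=\sum_i\omega_ih_ih_i^\top/(\sigma_i+\beta_i)$. If $r_m$ is the sum of the remaining eigenvalues, then [1, Theorem 6]

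$$r_m/\alpha\le\delta_m^*\le\delta(V_m)\le r_m.\tag{3}$$

This letter asks how accurately eigenvalue tails can determine the number of directions that a tolerance requires. Even a factor close to one in (3) can leave this number wide open. We first optimize the weights in the certificate and allow fractional budgets. The main result is that the optimized certificate errs by at most half a direction, and that half a direction is the exact worst case. We then show that one extra direction makes every local minimizer competitive with the global optimum. A reduction shows that no base fraction $\rho<1$ makes the extra direction dispensable. All results concern the first-order price and pass to finite radii through (2).

Our relaxation is the usual convex hull of the rank-$m$ projectors [2], used for subspace approximation in [3]. For fair PCA, one extra dimension suffices with two groups [4], and about $\sqrt{2N}$ suffice for a monotone concave function of $N$ criteria [5]. The latter is the best earlier additive bound we know for (1). Our contribution is to remove the dependence on $N$ and to find the sharp constant. Without a base, the retained norm has a constant-factor approximation [6] and is NP-hard to maximize even for $m=1$ [7]. Constant-factor truncation bounds for low-rank transport supports appear in [8].

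Three proof ideas come from earlier work. Testing second-order conditions with Gaussian directions built from a relaxed solution follows [9]. Optimizing an auxiliary objective is known as non-oblivious local search [10]. Rotation-invariant gap instances are used in [3].

## 2. Eigenvalue certificates: the best weights and a limit of the spectral rule

This section identifies the strongest bound that eigenvalue tails can give. It also shows that the spectral rule can be far from optimal when its error is counted in directions.

Identify $\operatorname{span}\{h_i\}$ isometrically with $\mathbb R^n$, and write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For $0\preceq X\preceq I$, put

$$p_i(X)=\sqrt{\beta_i^2+h_i^\top Xh_i},\qquad \delta(X)=\sum_i\omega_i(\sigma_i-p_i(X)).$$

For $m\le n$, the compression of $P_W$ to $\mathbb R^n$ is dominated by an orthogonal projector of rank $m$. Hence $\delta_m^*$ is the minimum of $\delta(P)$ over these projectors.

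All data $(\beta_i,h_i)$ with $h_i\ne0$ arise from convex quadratic losses with translations as the base. Indeed, choose a unit vector $e$ with every $h_i^\top e\neq0$, and take

$$Q_0=\tfrac12(\delta_e+\delta_{-e}),\qquad \ell_i(z)=\beta_ie^\top z+\frac{(h_i^\top z)^2}{2|h_i^\top e|}.\tag{4}$$

The gradients at $\pm e$ are $\beta_ie\pm\operatorname{sgn}(h_i^\top e)h_i$, and the sign of $h_i$ does not affect any price. We therefore specify examples by their data.

**Definition 1** (Fractional budgets and reweighted tails). For real $0\le b\le n$, symmetric $H$ and $t\in(0,\infty)^N$, put

$$\mathcal F_b=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=b\},\qquad L(b)=\min_{X\in\mathcal F_b}\delta(X),$$

$$T_b(H)=\min_{X\in\mathcal F_b}\langle H,I-X\rangle,\qquad C_t=\sum_i\frac{\omega_i}{2t_i}h_ih_i^\top.$$

For $b>n$, set $L(b)=0$.

The value $T_m(H)$ is the sum of all but the $m$ largest eigenvalues, and $T_b$ interpolates linearly between integers. The function $L$ is nonincreasing, and evaluating it is a convex problem.

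**Proposition 2** (The best eigenvalue certificate). *For $0<b\le n$,*

$$L(b)=\max_{t>0}\Big\{T_b(C_t)-\sum_i\frac{\omega_i}{2t_i}(\sigma_i-t_i)^2\Big\}.\tag{5}$$

*If $X$ attains $L(b)$, then all $t_i=p_i(X)$ are positive and $X$ maximizes $\langle C_t,\cdot\rangle$ over $\mathcal F_b$. For integer budgets, $r_m/\alpha\le L(m)\le\delta_m^*$.*

*Proof.* Expanding the squares gives, for all $t>0$ and $0\preceq Z\preceq I$,

$$\delta(Z)=\langle C_t,I-Z\rangle-\sum_i\frac{\omega_i}{2t_i}(\sigma_i-t_i)^2+\sum_i\frac{\omega_i}{2t_i}(p_i(Z)-t_i)^2.\tag{6}$$

This proves "$\ge$" in (5).

Suppose $p_i(X)=0$ at a minimizer. A step of size $s$ toward $(b/n)I$ raises $p_i$ by order $\sqrt s$ and, by concavity, lowers the other retained norms by at most $O(s)$. This contradicts optimality. Hence $t=p(X)>0$ and $\nabla\delta(X)=-C_t$. First-order optimality and (6) now give equality in (5).

Finally, $t=\sigma$ gives $C_t\succeq C/\alpha$, and $\mathcal F_m$ contains all rank-$m$ projectors. □

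Every $X\in\mathcal F_m$ satisfies all the tail inequalities $\langle H,I-X\rangle\ge T_m(H)$. No combination of them can therefore certify more than $L(m)$. We will repeatedly use the following consequence of (6). If $t=p(X)>0$, then

$$\delta(Z)-\delta(X)=\langle C_t,X-Z\rangle+\sum_i\frac{\omega_i}{2t_i}(p_i(Z)-t_i)^2.\tag{7}$$

The orthogonal examples of [1, Theorem 6], read at other budgets, show how many directions the spectral rule can waste.

**Proposition 3** (Directions wasted by the spectral rule). *Fix $0\le\rho<1$. As $n\to\infty$, there are instances with $n$ candidates and budgets $m$ for which $\delta(V_{m'})\le\delta_m^*$ requires*

$$m'\ge m+\Big(\frac{1-\rho}{4(1+\rho)}-o(1)\Big)n.$$

*The polar refinement of [1, Eq. (16)] leaves these spectral spaces unchanged.*

*Proof.* Take $\beta_i=\rho$, $h_i=\sqrt{1-\rho^2}\,e_i$ and distinct weights summing to one, arbitrarily close to $1/n$. Every reweighted matrix is diagonal. Thus $V_{m'}$ is a coordinate space and is fixed by the polar step. Its price is arbitrarily close to $(1-\rho)(1-m'/n)$.

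There is a rank-$m$ projector with constant diagonal $m/n$ [11]. Its price is $1-p$, where $p^2=\rho^2+(1-\rho^2)m/n$. Up to an arbitrarily small error, matching this price requires

$$\frac{m'-m}{n}\ge\frac{p-\rho}{1-\rho}-\frac{p^2-\rho^2}{1-\rho^2}=\frac{(p-\rho)(1-p)}{1-\rho^2}.$$

Choose $m$ so that $p\to(1+\rho)/2$. □

## 3. From a fractional space to a transport space

By (7), rounding a relaxed solution is cheap if it keeps the linear term and changes the retained norms little. This section bounds their total squared change by a constant that does not depend on the dimension.

Define

$$\underline c_\rho=\frac{1-\rho}{2(1+\rho)},\qquad c_\rho=\frac{1-\rho^2}{2D_\rho},\qquad D_\rho=\begin{cases}1+4\rho^2,&\rho\le\frac12,\\[2pt]4\rho,&\rho\ge\frac12.\end{cases}\tag{8}$$

Then $\underline c_\rho\le c_\rho\le\frac12$, with equality throughout at $\rho=0$.

**Lemma 4** (Isotropic rounding). *Let vectors $a_i$ in a Euclidean space, weights $\nu_i>0$ and numbers $\gamma_i\ge0$ satisfy*

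$$\sum_i\nu_ia_ia_i^\top=I,\qquad \gamma_i^2\ge\rho^2(\gamma_i^2+\|a_i\|^2).$$

*Put $\pi_i(Z)=(\gamma_i^2+a_i^\top Za_i)^{1/2}$. For every $0\preceq X\preceq I$ with integer trace, there is an orthogonal projector $P$ with the same trace such that*

$$\mathcal E(P):=\sum_i\nu_i\big(\pi_i(P)-\pi_i(X)\big)^2\le c_\rho.\tag{9}$$

*If $\kappa=\operatorname{tr}(X-X^2)$ satisfies $\rho^2\kappa>1$, there is also such a projector with*

$$\mathcal E(P)\le\underline c_\rho\big(1-(\rho^2\kappa)^{-1/2}\big)^{-2}.\tag{10}$$

*Proof.* If $\kappa=0$, take $P=X$. Let $\kappa>0$. We may assume that all $\gamma_i>0$, since increasing them preserves the hypothesis and the set of projectors is compact.

*An auxiliary objective.* Put $t_i=\pi_i(X)$ and choose $\psi_i$ on $(0,\infty)$ with

$$\psi_i'(s)=\frac{\sqrt s-t_i}{\sqrt s+t_i}.$$

Then

$$\psi_i'(s)(s-t_i^2)=(\sqrt s-t_i)^2,\qquad \psi_i''(s)=\frac{t_i}{\sqrt s\,(\sqrt s+t_i)^2}\le\frac1{4s}.\tag{11}$$

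For a number $\theta\ge0$ specified below, let $P$ minimize

$$\Psi(Z)=\sum_i\nu_i\psi_i(\pi_i(Z)^2)-\theta\langle X,Z\rangle$$

over the projectors with trace $\operatorname{tr}X$. Write $\pi_i=\pi_i(P)$, $\mathcal E=\mathcal E(P)$, $P^\perp=I-P$ and

$$\Gamma=\nabla\Psi(P)=\sum_i\nu_i\psi_i'(\pi_i^2)a_ia_i^\top-\theta X.$$

For any $K=P^\perp KP$, conjugating $P$ by $\exp(s(K-K^\top))$ gives the projector

$$P+s(K+K^\top)+s^2(KK^\top-K^\top K)+O(s^3).$$

The first- and second-order conditions along these curves, together with (11), yield

$$P^\perp\Gamma P=0,\qquad \langle\Gamma,K^\top K-KK^\top\rangle\le\sum_i\nu_i\frac{(a_i^\top Ka_i)^2}{2\pi_i^2}.\tag{12}$$

*A Gaussian test direction.* Put $A=P(I-X)P$ and $B=P^\perp XP^\perp$. These positive semidefinite matrices have the same trace $\tau=\operatorname{tr}X-\langle X,P\rangle$, and $A-B$ is the block-diagonal part of $P-X$. Direct expansion gives

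$$\langle X,P-X\rangle=\kappa-\tau,\qquad \|A\|_F^2+\|B\|_F^2\le\|P-X\|_F^2=2\tau-\kappa.\tag{13}$$

In particular, $\tau\ge\kappa/2>0$. Since $\Gamma$ is block diagonal, (11) and (13) imply

$$\langle\Gamma,A-B\rangle=\langle\Gamma,P-X\rangle=\mathcal E+\theta(\tau-\kappa).$$

Take $K=B^{1/2}\Xi A^{1/2}$, where $\Xi$ has independent standard normal entries. With $y_i=a_i^\top Aa_i$ and $z_i=a_i^\top Ba_i$,

$$\mathbb E K^\top K=\tau A,\qquad \mathbb E KK^\top=\tau B,\qquad \mathbb E(a_i^\top Ka_i)^2=y_iz_i.$$

Averaging (12) therefore gives

$$\mathcal E+\theta(\tau-\kappa)\le\frac1{2\tau}\sum_i\nu_i\frac{y_iz_i}{\pi_i^2}.\tag{14}$$

With $\theta=0$, this already proves $\mathcal E\le\frac12$, because $y_i\le\pi_i^2$ and $\sum_i\nu_iz_i=\tau$.

*Using the base.* Drop the index $i$ and put $u=\|Pa\|^2$, $v=\|P^\perp a\|^2$ and $w=\|Aa\|^2+\|Ba\|^2$. The hypothesis on $\gamma$ and the Cauchy–Schwarz inequality give

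$$(1-\rho^2)\pi^2\ge u+\rho^2v,\qquad y\le u,\qquad yz\le\tfrac12\sqrt{uv}\,w.\tag{15}$$

Let $q=\min\{1,2\rho\}$, $k_1=1-q^2$ and $k_2=4q\rho$, so that $k_1+k_2=D_\rho$. If $yz>0$, then

$$u+\rho^2v\ge k_1u+2q\rho\sqrt{uv}\ge yz\Big(\frac{k_1}z+\frac{k_2}w\Big)\ge\frac{D_\rho^2\,yz}{k_1z+k_2w}.$$

Thus $yz/\pi^2\le2c_\rho(k_1z+k_2w)/D_\rho$, and this also holds when $yz=0$. By isotropy and (13), $\sum_i\nu_iw_i\le2\tau-\kappa$. The right side of (14) is therefore at most

$$c_\rho+\frac{c_\rho k_2}{D_\rho}\,\frac{\tau-\kappa}{\tau}.$$

The choice $\theta=c_\rho k_2/(D_\rho\kappa)$ does not depend on $P$ and gives

$$\mathcal E\le c_\rho-\theta(\tau-\kappa)^2/\tau\le c_\rho.$$

*Large $\kappa$.* For (10), take $\theta=\underline c_\rho/\kappa$ instead. We have

$$y+z=\big((2P-I)a\big)^\top(P-X)a.$$

For $a\ne0$, the vector $(2P-I)a$ has component $\frac{u-v}{u+v}a$ along $a$ and an orthogonal component of norm $2\sqrt{uv/(u+v)}$. Hence

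$$2\sqrt{yz}\le|\pi^2-t^2|+2\sqrt{\frac{uv}{u+v}}\,\|(P-X)a\|.$$

Using $t\le\pi/\rho$, (15) and $(u+v)(u+\rho^2v)\ge(1+\rho)^2uv$, we obtain

$$\frac{\sqrt{yz}}\pi\le\frac{|\pi-t|}\rho+\sqrt{2\underline c_\rho}\,\|(P-X)a\|.$$

Minkowski's inequality in (14) now gives

$$\mathcal E+\theta(\tau-\kappa)\le\frac1{2\tau}\Big(\frac{\sqrt{\mathcal E}}\rho+\sqrt{2\underline c_\rho(2\tau-\kappa)}\Big)^2.$$

Expand the square. Since $\kappa(2\tau-\kappa)\le\tau^2$, $2\tau\ge\kappa$ and $\underline c_\rho(2\tau-\kappa)/\tau\le\underline c_\rho+\theta(\tau-\kappa)$, we obtain

$$\mathcal E\le\Big(\sqrt{\underline c_\rho}+\sqrt{\mathcal E/(\rho^2\kappa)}\Big)^2,$$

which proves (10). □

## 4. A sharp bound on the certificate gap

We now apply the lemma to an optimal relaxed solution. Optimality supplies the isotropy, and the rounding error is charged at the marginal price of one direction.

**Theorem 5** (Half a direction). *For every instance of (1) and every integer $m\ge1$,*

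$$\frac{r_m}\alpha\le L(m)\le\delta_m^*\le L(m-c_\rho)\le L(m-\tfrac12).\tag{16}$$

*Conversely, fix $0\le\rho<1$ and $0\le c<\underline c_\rho$. There are convex quadratic losses, with translations as the base and base fraction $\rho$, and a budget $m$ such that*

$$\delta_m^*>L(m-c).\tag{17}$$

*In particular, $\frac12$ is the smallest constant valid for all instances.*

*Proof.* In (16), only the third inequality remains to be shown, and we may assume $m<n$. Let $X$ attain $L(m)$, put $t=p(X)$, and let $\mu>0$ be the $m$th largest eigenvalue of $C_t$. Let $E=\ker(C_t-\mu I)$, and let $P_+$ project onto the eigenspaces with larger eigenvalues.

The maximizers of $\langle C_t-\mu I,Z\rangle$ over $0\preceq Z\preceq I$ are exactly the matrices $P_++Z_E$ with $0\preceq Z_E\preceq P_E$. Some of them have trace $m$. By Proposition 2, $X=P_++X_E$ is one of them. Thus (7) gives

$$\delta(Z)\ge L(m)+\mu(m-\operatorname{tr}Z)\qquad(0\preceq Z\preceq I).\tag{18}$$

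Apply Lemma 4 on $E$ to $X_E$, with

$$a_i=P_Eh_i,\qquad \gamma_i^2=\beta_i^2+\|P_+h_i\|^2,\qquad \nu_i=\frac{\omega_i}{2t_i\mu}.$$

Isotropy holds because $C_t=\mu I$ on $E$. Moreover, $\gamma_i^2\ge\rho^2\sigma_i^2\ge\rho^2(\gamma_i^2+\|a_i\|^2)$. For the resulting projector $P$, the projector $P_++P$ has rank $m$ and the linear term in (7) vanishes. By (18),

$$\delta_m^*\le\delta(P_++P)=L(m)+\mu\,\mathcal E(P)\le L(m)+\mu c_\rho\le L(m-c_\rho).$$

For sharpness, first allow a continuum of candidates with $\beta=\rho$ and $h=\sqrt{1-\rho^2}\,a$, where $a$ is uniform on the unit sphere of $\mathbb R^n$. Every rank-$m$ projector has price $1-\mathbb ER$, where

$$R=\sqrt{\rho^2+(1-\rho^2)Y},\qquad Y\sim\operatorname{Beta}\big(\tfrac m2,\tfrac{n-m}2\big).$$

The fractional point $\frac{m-c}nI$ has price $1-\big(\rho^2+(1-\rho^2)\frac{m-c}n\big)^{1/2}$. Since

$$(\mathbb ER)^2=\rho^2+(1-\rho^2)\frac mn-\operatorname{Var}R,$$

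inequality (17) holds whenever $c<n\operatorname{Var}R/(1-\rho^2)$.

Let $n\to\infty$ with $m/n\to x\in(0,1)$. Then $\sqrt n(Y-m/n)$ converges in law to $\mathcal N(0,2x(1-x))$. The delta method and the lower semicontinuity of the variance give

$$\liminf_{n\to\infty}\frac{n\operatorname{Var}R}{1-\rho^2}\ge\frac{(1-\rho^2)x(1-x)}{2(\rho^2+(1-\rho^2)x)}.$$

For $\rho>0$, the right side equals $\underline c_\rho$ at $x=\rho/(1+\rho)$. For $\rho=0$, it equals $(1-x)/2$ and tends to $\underline c_0$ as $x\downarrow0$. Hence (17) holds for suitable $n$ and $m$.

To obtain a finite list, approximate Haar measure on $O(n)$ weakly by finitely supported measures, and use all columns of the selected matrices as directions $a$. The integrand is jointly continuous in $a$ and $P$, so the prices converge uniformly in $P$. The price of $\frac{m-c}nI$ is unchanged. The strict inequality therefore persists, and (4) supplies the losses. □

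For a fixed base fraction, the best constant lies in $[\underline c_\rho,c_\rho]$. The ratio $c_\rho/\underline c_\rho=(1+\rho)^2/D_\rho$ is at most $5/4$, equals one at $\rho=0$, and tends to one as $\rho\uparrow1$.

For every $\rho>0$, the lower endpoint $\underline c_\rho=(\alpha-1)/2$ is exact in the limit of many fractional directions. Indeed, (10) can replace (9) in the proof, and its right side tends to $\underline c_\rho$ as $\operatorname{tr}(X-X^2)\to\infty$. The examples belong to this regime. Their candidates form orthonormal bases, so (7) shows that $X=(m/n)I$ is optimal.

The theorem turns the two tolerance tests of [1, Corollary 7] into a nearly exact count.

**Corollary 6** (Dimension certificate). *For $\eta\ge0$, let $b_\eta=\min\{b\ge0:L(b)\le\eta\}$, and let $m_\eta$ be the smallest integer budget with $\delta_m^*\le\eta$. Then*

$$\lceil b_\eta\rceil\le m_\eta\le\lceil b_\eta+c_\rho\rceil\le\lceil b_\eta\rceil+1.$$

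*Under the assumptions of (2), for $m\ge1$,*

$$\varepsilon L(m)-\overline M\varepsilon^2\le\inf_{\dim W\le m}\Delta_\varepsilon(S\oplus W)\le\varepsilon L(m-c_\rho)+\overline M\varepsilon^2.$$

*Proof.* If $m<b_\eta$, then $\delta_m^*\ge L(m)>\eta$. If $m\ge b_\eta+c_\rho$, then $\delta_m^*\le L(b_\eta)\le\eta$. The second claim combines (2) and (16). □

## 5. One extra direction: refinement and hardness

Corollary 6 leaves at most one direction undecided. This section shows that spending it makes a good space easy to find, while deciding whether it is needed is NP-hard.

**Proposition 7** (Refinement with one extra direction). *Let $m\ge0$ and $m+1<n$. Every local minimizer $P$ of $\delta$ over the projectors of rank $m+1$ satisfies*

$$\delta(P)\le L(m)\le\delta_m^*.$$

*For $0<\xi\le\frac12$, a projector of rank $m+1$ with $\delta(P)\le(1+6\xi)L(m)$ can be found deterministically in $O(n^3\xi^{-7})$ steps. Each step uses two symmetric eigendecompositions and $O(Nn^2)$ arithmetic operations and square roots.*

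*Proof.* Let $P$ have rank $m+1$, and suppose that $t_i=p_i(P)\ge\chi\sigma_i$ for all $i$, where $0<\chi\le1$. Let $u_0,\dots,u_m$ be orthonormal eigenvectors of $PC_tP$ spanning the range of $P$, with eigenvalues $\lambda_j$. Let $v$ be a unit leading eigenvector of $P^\perp C_tP^\perp$, with eigenvalue $\mu$. Then

$$\mu\le\langle C_t,P^\perp\rangle=\sum_i\omega_i\frac{\sigma_i^2-t_i^2}{2t_i}\le\frac{\delta(P)}\chi.\tag{19}$$

Fix $0<\phi<1$ and put $s=\phi\chi/3$. A *trial* replaces one $u_j$ by one of the unit vectors

$$C_tu_j/\|C_tu_j\|,\qquad \sqrt{1-s^2}\,u_j\pm sv.$$

Each of them is orthogonal to the remaining basis vectors. We claim that if no trial lowers the price by more than $\zeta\ge0$, then

$$\delta(P)-L(m)\le n\big(3\phi\mu+2\zeta/s^2\big).\tag{20}$$

*The first trial.* Fix $j$, and write $x_i=h_i^\top u_j$, $y_i=h_i^\top v$ and $z_i=(x_i^2+y_i^2)^{1/2}$. Let $u'$ be the new vector and $t_i'$ the new retained norms. Cauchy–Schwarz gives $t_it_i'\ge t_i^2+x_i(h_i^\top u'-x_i)$. The first trial therefore lowers the price by at least $2(\|C_tu_j\|-\lambda_j)$, so

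$$\|P^\perp C_tu_j\|^2\le\zeta(\lambda_j+\zeta).\tag{21}$$

*The two rotations.* Here $|t_i'-t_i|\le sz_i$ and $|t_i'^2-t_i^2|\le2s|x_iy_i|+s^2z_i^2$. Using $2t_i(t_i'-t_i)=t_i'^2-t_i^2-(t_i'-t_i)^2$ and $z_i\le t_i/\chi$, we obtain

$$|t_i'-t_i|\le s\Big(\frac{|x_iy_i|}{t_i}+\frac\phi3z_i\Big).$$

Since $|x_i|\le t_i$, it follows that $(t_i'-t_i)^2\le s^2(x_i^2y_i^2/t_i^2+\phi z_i^2)$. Put

$$H_j=\sum_i\frac{\omega_i}{2t_i^3}(h_i^\top u_j)^2y_i^2.$$

Then $\sum_jH_j\le\mu$, because $\|Ph_i\|\le t_i$. Averaging (7) over the two rotations gives

$$(1-\phi)\mu-(1+\phi)\lambda_j\le H_j+\zeta/s^2.$$

Multiplying by $(1-\phi)/(1+\phi)$ yields

$$\mu-(1-\phi)\lambda_j\le H_j+\zeta/s^2+3\phi\mu.\tag{22}$$

*Comparison with the relaxation.* Let $X$ attain $L(m)$, and put $d_j=u_j^\top(I-X)u_j\in[0,1]$. Then $\|(I-X)u_j\|^2\le d_j$. The extra direction enters through the identity $\operatorname{tr}(P^\perp X)=\sum_jd_j-1$. By (7) and (21),

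$$\begin{aligned}\delta(P)-L(m)&\le\langle C_t,X-P\rangle\\&\le\mu\Big(\sum_jd_j-1\Big)-\sum_j\lambda_jd_j+2\sum_j\sqrt{\zeta(\lambda_j+\zeta)d_j}\\&\le-\mu+\sum_j\Big[\big(\mu-(1-\phi)\lambda_j\big)d_j+\frac{2\zeta}\phi\Big].\end{aligned}$$

Now (22), $\sum_jH_j\le\mu$ and $2/\phi\le1/s^2$ prove (20).

*Local minimizers.* At a local minimizer, all $t_i$ are positive. Otherwise, rotate a basis vector toward $\pm h_i/\|h_i\|$ by a small angle. This raises $p_i$ at first order, while the other retained norms, averaged over both signs, fall at most at second order. First-order optimality then gives $P^\perp C_tP=0$, so the first trial changes nothing. For small $\phi$, the rotations do not lower the price. Take $\zeta=0$ in (20) and let $\phi\downarrow0$.

*The algorithm.* Replace $\beta_i^2$ by $\beta_i^2+\xi^2\sigma_i^2$, and call the new price $\widetilde\delta$. The identity $\sigma_i-p_i(Z)=h_i^\top(I-Z)h_i/(\sigma_i+p_i(Z))$ gives

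$$\widetilde\delta\le\delta\le(1+2\xi)\widetilde\delta.$$

For the new instance, $\chi=\xi/2$ is valid at every projector. Set $\phi=\xi\chi/(6n)$ and $q=\xi s^2/(4n)$. Start at $V_{m+1}$, whose price is at most $r_m\le2L(m)$. Accept a trial whenever it lowers $\widetilde\delta$ by more than the fraction $q$. Stop when there is no such trial, or after $\lceil1/q\rceil=O(n^3\xi^{-7})$ steps.

In the first case, (19) and (20) give $(1-\xi)\widetilde\delta(P)\le L(m)$. In the second, the price has been halved, so $\widetilde\delta(P)\le L(m)$. Finally, $(1+2\xi)/(1-\xi)\le1+6\xi$. □

For $\rho=0$, hardness at budget one is known [7]. The next reduction shows that it persists however much of each gradient the base captures.

**Proposition 8** (The extra direction is necessary). *Fix a rational $0\le\rho<1$. For instances with base fraction $\rho$, given by rational weights, base norms and Gram matrix, it is NP-hard to approximate $\delta_1^*$ within $1+1/\operatorname{poly}(N)$. It is also NP-hard to decide whether $m_\eta\le1$.*

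*Proof.* Two-colorability of 3-uniform hypergraphs is NP-complete [12]. Use one coordinate per vertex and two new coordinates per edge, $n$ in total. For an edge $\{j,k,l\}$ with new unit vectors $e',e''$, put

$$w=2(e_j+e_k+e_l)+e'+e'',\qquad R_w=I-ww^\top/7.$$

Since $\|w\|^2=14$, the matrix $R_w$ is an orthogonal reflection. The hypergraph is two-colorable exactly when some sign vector is orthogonal to every $w$.

Let $a_1,\dots,a_N$ be the columns of $I$ and of all $R_w$. Set $\omega_i=1/N$, $\beta_i=\rho$ and $h_i=\sqrt{1-\rho^2}\,a_i$. At $X=I/n$, all retained norms equal $t=(\rho^2+(1-\rho^2)/n)^{1/2}$, and $C_t$ is a multiple of $I$. For $P=xx^\top/n$ with $\|x\|^2=n$, equation (7) gives

$$\delta(P)=1-t+\frac1{2tN}\sum_i(p_i(P)-t)^2.$$

A two-coloring provides a sign vector $x$ fixed by all $R_w$. Then every $|a_i^\top x|=1$, and $\delta_1^*=1-t$.

If there is no two-coloring, every such $x$ has $\big||a_i^\top x|-1\big|\ge1/12$ for some $i$. Otherwise, $x$ is coordinatewise within $1/12$ of a sign vector $\bar x$, and $2\le|w^\top\bar x|\le8$ for some edge. The $e'$ coordinate of $R_w\bar x$ then has distance at least $2/7$ from $\{-1,1\}$. The corresponding row of $R_w$ has $\ell_1$ norm below two. The same coordinate of $R_wx$ therefore has distance more than $2/7-1/6>1/12$ from $\{-1,1\}$, a contradiction.

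It follows that some $|p_i(P)-t|\ge(1-\rho^2)/(24n)$, and

$$\delta_1^*\ge1-t+\frac{(1-\rho^2)^2}{1152\,Nn^2}.$$

Since $1-t\le1$ and $n\le N$, this proves the first claim. A rational $\eta$ between the two values proves the second. □

## 6. Conclusions

We asked how far eigenvalue certificates for transport subspaces can be improved when their error is counted in directions. The spectral rule can waste a number of directions proportional to the dimension. With optimized weights, the certificate errs by at most half a direction, and no combination of eigenvalue-tail inequalities has a smaller worst-case error. The required budget is thereby confined to two consecutive integers, and choosing between them is NP-hard. With one extra direction, every local minimizer matches or beats the global optimum at the original budget.

For $0<\rho<1$, the best base-dependent constant is determined only within a factor $5/4$. It equals $(\alpha-1)/2$ in the limit of many fractional directions, and whether this value holds for all instances remains open. The step count of the refinement has not been optimized, and the finite-radius statements retain the curvature remainder in (2).

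## References

[1] M. Betz, H. Daßer, F. Roesel, Price-aware transport subspaces for Wasserstein DRO, preprint.

[2] M. L. Overton, R. S. Womersley, On the sum of the largest eigenvalues of a symmetric matrix, SIAM Journal on Matrix Analysis and Applications 13 (1) (1992) 41–45.

[3] A. Deshpande, M. Tulsiani, N. K. Vishnoi, Algorithms and hardness for subspace approximation, in: Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms, 2011, pp. 482–496.

[4] S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, S. Vempala, The price of fair PCA: One extra dimension, in: Advances in Neural Information Processing Systems 31, 2018. arXiv:1811.00103.

[5] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala, Multi-criteria dimensionality reduction with applications to fairness, in: Advances in Neural Information Processing Systems 32, 2019. arXiv:1902.11281.

[6] A. Naor, O. Regev, T. Vidick, Efficient rounding for the noncommutative Grothendieck inequality, Theory of Computing 10 (11) (2014) 257–295.

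[7] M. McCoy, J. A. Tropp, Two proposals for robust PCA using semidefinite programming, Electronic Journal of Statistics 5 (2011) 1123–1160.

[8] L. Zhu, D. Wu, Y. Xie, Distributionally robust risk evaluation with low-rank perturbations, preprint (2026). arXiv:2611.17447.

[9] S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira, Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality, in: Proceedings of the 30th Conference on Learning Theory, 2017.

[10] S. Khanna, R. Motwani, M. Sudan, U. Vazirani, On syntactic versus computational views of approximability, SIAM Journal on Computing 28 (1) (1998) 164–191.

[11] A. Horn, Doubly stochastic matrices and the diagonal of a rotation matrix, American Journal of Mathematics 76 (3) (1954) 620–630.

[12] L. Lovász, Coverings and colorings of hypergraphs, in: Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing, 1973, pp. 3–12.
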